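# A Short Convergence Proof for the Inexact Proximal Gradient Algorithm with Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact proximal gradient algorithm of [1] minimizes a sum $f+h$ of proper, lower semicontinuous convex functions on $\mathbb R^m$, where $f$ is differentiable on the domain of $h$. It uses approximate gradients and a line search, and needs no Lipschitz condition. The main theorem of [1] says that if a minimizer exists and the gradient errors are summable, then the iterates converge to a minimizer. This note gives a short proof. First, the iterates are shown to converge, by means of one quantity that grows in each step by at most the gradient error. Then the limit is shown to be optimal, because otherwise one fixed step size would eventually always pass the line search. The $o(1/k)$ rate for step sizes bounded away from zero follows from the same basic inequality.

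**Keywords:** proximal gradient algorithm, line search, inexact gradient, convergence of iterates

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^m}F(x):=f(x)+h(x),\tag{1}$$

where $f$ and $h$ are convex and $h$ may be nonsmooth. In large-scale applications $f=\frac1n\sum_{i=1}^n f_i$, and $\nabla f$ is replaced by a cheaper approximation.

For steepest descent with Armijo steps, convergence of the whole sequence was proved by Burachik et al. (1995) [2] for convex functions and by Kiwiel and Murty (1996) [3] for quasiconvex functions. In 2016, Bello Cruz and Nghia [4] and Bonettini et al. [5] treated problem (1) without a Lipschitz gradient. In 2017, Salzo [6] unified several line searches, and in 2024, Bello-Cruz et al. [7] allowed relative errors in the proximal subproblem. These analyses use exact gradients. The paper [1] combines Method 3 of [4] with approximate gradients.

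The proofs in [1], [4] and [7] follow a common plan. They derive a one-step inequality, prove that cluster points are optimal, and apply the quasi-Fejér convergence theorem. The middle stage is the longest. It estimates the last rejected trial step and, in [4] and [7], distinguishes whether or not the step sizes tend to zero. In [1] it also uses the closed graph and the sum rule for subdifferentials, and the gradient errors require a further induction lemma to obtain boundedness.

The proof below proceeds in the opposite order. It measures the objective from its own limit $F_\infty$ instead of from $\min F$, and uses

$$R_k(z)=\sqrt{\|x^k-z\|^2+2\big(F(x^k)-F_\infty\big)}.$$

One telescoping estimate for $R_k$ gives both boundedness and convergence before anything is known about optimality. Once the whole sequence converges, optimality is a continuity argument at one fixed step size. This removes the induction lemma, the quasi-Fejér theorem, the rejected-step estimate, the case distinction and the subdifferential calculus. No result of [1] is used.

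The ingredients have precedents, and the contribution is their combination.

- The one-step inequality (7) is inequality (10) of [1], which extends the one in [4]. It is reproved here from the standard three-point inequality [8].
- Comparing the iterates with points whose value is at most $F_\infty$ goes back to the steepest descent papers [2], [3]; see also [6].
- Sato [9] evaluates a "squared distance plus objective gap" energy at a cluster point. There the gradients are exact, the objective is $C^2$, the step sizes are bounded below, and the cluster point is already known to be optimal.
- Keeping one Armijo step acceptable near a nonstationary point is a classical device; see Polak [10]. Taking square roots to absorb summable errors is also standard.

## 2. Preliminaries

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\operatorname{dom}h=\{x:h(x)<+\infty\}$, and $S_*$ for the solution set of (1). The following assumption holds throughout.

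**Assumption 1.** The functions $f,h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex. Moreover, $f$ is finite near, and differentiable at, each point of $\operatorname{dom}h$.

The finite-sum form of $f$ plays no role in the analysis.

**Definition 1.** The proximal operator of $h$ is $\operatorname{prox}_h(u)=\arg\min_y\{h(y)+\frac12\|y-u\|^2\}$.

Only the following textbook facts are quoted.

**Lemma 1** ([11], Theorems 25.1 and 25.5). The restriction of $\nabla f$ to $\operatorname{dom}h$ is continuous, and

$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle\qquad\forall x\in\operatorname{dom}h,\ z\in\mathbb R^m.\tag{2}$$

**Lemma 2** ([12], Theorems 6.3, 6.39 and 6.42). The map $\operatorname{prox}_h:\mathbb R^m\to\operatorname{dom}h$ is single-valued and continuous. If $p=\operatorname{prox}_h(u)$, then

$$h(z)\ge h(p)+\langle u-p,z-p\rangle\qquad\forall z\in\mathbb R^m.\tag{3}$$

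## 3. The Algorithm and Its Convergence Analysis

### 3.1. The inexact proximal gradient algorithm

Given an iterate $x^k$ and an approximation $g_k$ of $\nabla f(x^k)$, define the error and the local model by

$$\varepsilon_k=\|g_k-\nabla f(x^k)\|,\qquad q_k(y)=f(x^k)+\langle g_k,y-x^k\rangle+h(y)+\tfrac12\|y-x^k\|^2.$$

The results concern the infinite sequence of iterates, so the stopping test is omitted.

> **Algorithm 1** ([1]).
>
> **Step 1.** Choose $\theta\in(0,1)$ and $x^0\in\operatorname{dom}h$. Set $k=0$.
>
> **Step 2.** Compute $g_k$ and $J_k=\operatorname{prox}_h(x^k-g_k)$.
>
> **Step 3.** Let $\beta_k$ be the largest $\beta\in\{1,\theta,\theta^2,\dots\}$ such that
> $$F\big((1-\beta)x^k+\beta J_k\big)\le(1-\beta)F(x^k)+\beta\,q_k(J_k).\tag{4}$$
>
> **Step 4.** Set
> $$x^{k+1}=(1-\beta_k)x^k+\beta_kJ_k,\tag{5}$$
> increase $k$ by one, and return to Step 2.

The right side of (4) equals

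$$F(x^k)-\beta\,[h(x^k)-h(J_k)]-\beta\langle g_k,x^k-J_k\rangle+\tfrac\beta2\|x^k-J_k\|^2,$$

so (4) is the acceptance test of [1]. All iterates lie in the convex set $\operatorname{dom}h$.

With an inexact gradient, every trial step may fail. This happens for $f(x)=x^2/2$, $h=0$, $x^k=0$ and $g_k\ne0$. In such an iteration we put $\beta_k=0$, which also satisfies (4). This convention only enlarges the class of sequences covered.

**Proposition 1.** For $z\in\operatorname{dom}h$, let $E_k(z)=\|x^k-z\|^2+2F(x^k)$. Then, for every $k$,

$$F(x^{k+1})\le F(x^k),\tag{6}$$

$$E_{k+1}(z)\le E_k(z)+2\beta_k\big[F(z)-F(x^k)+\varepsilon_k\|x^k-z\|\big].\tag{7}$$

**Proof.** Expanding the squares and using (3) gives

$$q_k(z)-q_k(J_k)-\tfrac12\|z-J_k\|^2=h(z)-h(J_k)-\langle x^k-g_k-J_k,\,z-J_k\rangle\ge0.$$

Bounding $q_k(z)$ by (2) and the Cauchy–Schwarz inequality, we obtain

$$\|J_k-z\|^2+2q_k(J_k)\le2q_k(z)\le\|x^k-z\|^2+2F(z)+2\varepsilon_k\|x^k-z\|.\tag{8}$$

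For $z=x^k$ this gives $q_k(J_k)\le F(x^k)$, so (4) implies (6). By (4), (5) and the convexity of $\|\cdot-z\|^2$,

$$E_{k+1}(z)\le(1-\beta_k)E_k(z)+\beta_k\big[\|J_k-z\|^2+2q_k(J_k)\big].$$

Inserting (8) gives (7). ∎

The next result is the main theorem, Theorem 1 of [1]. The error condition (12) of [1] supplies the summability of $\varepsilon_k$ required by Lemma 5 there. Only this summability is assumed here. In particular, any bound $\varepsilon_k=O(k^{-a})$ with $a>1$ is covered.

**Theorem 1.** Suppose that Assumption 1 holds, $S_*\neq\emptyset$ and $\sum_k\varepsilon_k<+\infty$. Then the sequence $\{x^k\}$ generated by Algorithm 1 converges to a point of $S_*$.

**Proof.** *The sequence converges.* By (6), $F(x^k)$ decreases to a finite limit $F_\infty\ge\min F$. For any $z$ with $F(z)\le F_\infty$, put

$$R_k(z)=\sqrt{E_k(z)-2F_\infty}\ \ge\ \|x^k-z\|.$$

Since $F(z)\le F(x^k)$ and $0\le\beta_k\le1$, inequality (7) gives

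$$R_{k+1}(z)^2\le R_k(z)^2+2\varepsilon_kR_k(z)\le\big(R_k(z)+\varepsilon_k\big)^2.$$

Taking square roots and telescoping,

$$\|x^k-z\|\le R_j(z)+\sum_{i\ge j}\varepsilon_i\qquad\forall k\ge j.\tag{9}$$

With $z\in S_*$ and $j=0$, this shows that $\{x^k\}$ is bounded, so a subsequence converges to some $\bar x$. Lower semicontinuity gives $F(\bar x)\le F_\infty$. Hence $\bar x\in\operatorname{dom}h$, and (9) applies with $z=\bar x$. As $j\to\infty$ along the subsequence,

$$R_j(\bar x)^2=\|x^j-\bar x\|^2+2\big(F(x^j)-F_\infty\big)\to0,$$

so the right side of (9) tends to $0$. Therefore $x^k\to\bar x$.

*The limit is optimal.* Since $\varepsilon_k\to0$, Lemmas 1 and 2 give $g_k\to\nabla f(\bar x)$ and

$$d_k:=J_k-x^k\ \to\ d:=\operatorname{prox}_h\big(\bar x-\nabla f(\bar x)\big)-\bar x.$$

Suppose that $d\ne0$. As $f$ is differentiable at $\bar x$, we can fix $t\in\{1,\theta,\theta^2,\dots\}$ so small that

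$$f(\bar x+td)<f(\bar x)+t\langle\nabla f(\bar x),d\rangle+\tfrac t2\|d\|^2.$$

The points $\bar x$ and $\bar x+td$ lie in $\operatorname{dom}h$, so $f$ is continuous at both. Thus, for all large $k$,

$$f(x^k+td_k)<f(x^k)+t\langle g_k,d_k\rangle+\tfrac t2\|d_k\|^2.$$

Adding $h(x^k+td_k)\le(1-t)h(x^k)+th(J_k)$ yields (4) with $\beta=t$. Hence $\beta_k\ge t$ for all large $k$, and

$$\|x^{k+1}-x^k\|\ge t\|d_k\|\to t\|d\|>0.$$

This contradicts the convergence of $\{x^k\}$.

So $d=0$, that is, $\bar x=\operatorname{prox}_h(\bar x-\nabla f(\bar x))$. Adding (2) with $x=\bar x$ to (3) with $u=\bar x-\nabla f(\bar x)$ gives $F(z)\ge F(\bar x)$ for every $z$. ∎

**Remark 1.** The same proof works under the weaker error conditions $\sum_k\beta_k\varepsilon_k<+\infty$ and $\liminf_k\varepsilon_k=0$. In the first part, keep the factor $\beta_k$ from (7), so that $\beta_i\varepsilon_i$ replaces $\varepsilon_i$ in (9). In the second part, let $k$ run through a subsequence along which $\varepsilon_k\to0$.

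### 3.2. Iteration complexity of Algorithm 1

Inequality (7) also gives Theorem 2 of [1], by the classical argument for monotone summable sequences (compare [6], Fact 2.1).

**Theorem 2.** Under the assumptions of Theorem 1, suppose that $\beta_k\ge\underline\beta>0$ for all $k$. Then

$$\lim_{k\to\infty}k\,\big[F(x^k)-\min F\big]=0.$$

**Proof.** Fix $z\in S_*$. Put $a_k=F(x^k)-F(z)\ge0$ and $M=\sup_k\|x^k-z\|$, which is finite by Theorem 1. By (7),

$$2\underline\beta\,a_k\le E_k(z)-E_{k+1}(z)+2M\varepsilon_k.$$

Since $E_k(z)\ge2F(z)$, summation gives $\sum_ka_k<+\infty$. By (6), $\{a_k\}$ is nonincreasing, so $ka_k\le2\sum_{i=\lceil k/2\rceil}^{k}a_i\to0$. ∎

## 4. Conclusion

For convex problems on $\mathbb R^m$ that satisfy Assumption 1 and have a solution, the convergence of Algorithm 1 with summable gradient errors rests on two separate properties of the line search. The accepted step satisfies (4), and this alone makes the iterates converge. It is also the largest trial step that does so, and this makes the limit optimal.
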